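# Mean Times Peak: Message Costs of Additive Protocols for Counting Queries under Shuffle Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RM² mechanism of Luo et al. runs the matrix mechanism under shuffle-DP with one real message per user. In exchange, it sends noise messages for every node and edge of a DAG that computes the query strategy. We ask whether this circuit-like cost is inherent. We show that, for analyzers that add up their messages, it constrains the *product* of the mean number $m$ and the peak number $k$ of messages per user.

We consider one-round protocols with $n$ users, a domain of size $B\le n$, constant $\varepsilon\le1$ and inverse-polynomial $\delta$. For every workload, any protocol whose analyzer sums over the reals yields a real-valued RM² transformation with $\tilde O(nmk)$ nonzero entries. Conversely, a transformation with $s$ nonzero entries and polynomially bounded parameters can be run with one real message and peak $\tilde O(1+s/n)$. Each direction loses a factor $O(\sqrt{\log n})$ in error, and the second also an additive $1/n$.

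For $Q\le B$ queries we obtain a trade-off that is tight up to polylogarithmic factors. Every workload can be answered with essentially the error of the central matrix mechanism with $mk=\tilde O(1+BQ/n)$. Almost every workload needs $mk=\tilde\Omega(BQ/n)$ even for error $c\sqrt B$, and even if the analyzer may sum modulo some $q\ge n$. Our lower bounds do not cover arbitrary analyzers.

**Key words:** Differential privacy; Counting query; Shuffle model

## 1 Introduction

In the shuffle model of differential privacy (shuffle-DP) [8, 10], users send anonymous messages to an untrusted analyzer. The main cost is the number of messages, which can be measured in two ways.

- The *mean load* $m$ is the expected number of messages per user. It determines the work of the shuffler.
- The *peak load* $k$ is the largest number of messages that one user may send. It determines the burden on a device, and the quota that a shuffler must grant each client when it limits clients to contain poisoning [1].

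The standard central-DP tool for a workload $W$ of counting queries is the matrix mechanism [18], which answers a *strategy* $A$ with noise and reconstructs the answers to $W$. Luo et al. [19] bring it to shuffle-DP for 0-1 strategies whose queries form a DAG. Their mechanism RM² finds a transformation $T$ for which $TA$ is the identity matrix above a block of zeros. Each user then sends only her own value as a real message, and the structure of $A$ moves into the noise. The number of noise messages is proportional to the number of nonzero entries of $T$, that is, to the number of nodes and edges of the DAG.

The cost of RM² is therefore the size of a circuit. *Is this an artifact of the construction, or does a workload without a small circuit really need many messages?*

### 1.1 Our Contributions

An analyzer is *linear* if it adds up one real vector per message, as that of RM² does. It is *additive* if the sum may also be taken modulo some $q\ge n$, as in split-and-mix summation [16]. All results assume $B\le n$ and concern root-mean-square error.

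1. Section 3 allows arbitrary real entries in $T$ and $A$, and calls the result a *sparse factorization*. A polynomially bounded factorization with $s$ nonzero entries in $T$ can be run with one real message, mean load $1+O(s\log^2 n/n)$ and peak load $O(\log n+s\log^2n/n)$. This removes the restriction to 0-1 strategies, which [19] left open.

2. Section 4 proves a converse for every workload. Any protocol with a linear analyzer yields a factorization of size $O(nmk\log B)$, whatever its randomizers and message lengths. So among linear protocols with polynomially bounded coefficients, *the number of users needed for polylogarithmic peak load equals the size of the sparsest factorization*, up to polylogarithmic factors in size and error.

3. Section 5 determines the trade-off for generic workloads of $Q\le B$ queries. Up to logarithmic factors in the loads, central accuracy is attainable when $mk\ge BQ/n$. Below this curve, for almost every workload, no additive protocol has error $o(\sqrt B)$. Independent noise on the histogram already gives error $O(\sqrt{B\log n})$, whereas the central error is $O(\sqrt{Q\log n})$.

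For example, let $n=B\log^3B$ and $Q=B^{0.99}$. Every workload can be answered with central accuracy and mean load $1+o(1)$. For almost every workload, an additive protocol with this accuracy has peak load at least $n^{0.495-o(1)}$, and at least $n^{0.99-o(1)}$ if its mean load is constant.

| Result | Applies to | Mean load | Peak load |
|---|---|---|---|
| RM² [19] | 0-1 DAG strategy of size $s$ | $1+\tilde O(\lVert A\rVert_1 s/n)$ | not analyzed |
| Corollary 3.4 | bounded factorization of size $s$ | $1+\tilde O(s/n)$ | $\tilde O(1+s/n)$ |
| Theorem 5.2 | any workload, $\kappa\le Q\le B$ | $1+\tilde O(BQ/(\kappa n))$ | $\tilde O(\kappa+BQ/(\kappa n))$ |
| Theorem 5.3 | almost all workloads, additive analyzers | $m$ | $\tilde\Omega(BQ/(mn))$ |

*Table 1. Message costs for $B\le n$. Here $\lVert A\rVert_1$ is the largest column sum of $A$.*

### 1.2 Related Work

Ghazi et al. [14] run sparse strategies on top of frequency estimation. Before RM², Ghazi et al. [15] analyzed correlated noise for summation through a right inverse of an integer matrix of "noise atoms". Our factorizations are the real-valued form of the algebra in [15, 19]. The mechanism that runs them uses split-and-mix summation [2, 16] and the standard secure-computation device of publishing differences of masks. Our main contributions are the converse and the lower bound.

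The closest lower bound is due to Asi et al. [1]. They show that summation protocols and unbiased protocols need $\Omega(\min(n\varepsilon^2,d)/\log n)$ messages per user for optimal mean estimation in dimension $d$. Their argument packs exponentially many inputs, and the bounds of [6, 9] also use exponentially large domains. We know of no earlier polynomial lower bound on the number of messages for $B\le n$. Bitansky et al. [7] show that general analyzers can compute every function with statistical security in the shuffle model; such analyzers are outside our lower bounds. Edmonds et al. [13] relate optimal error to factorizations in the local and central models, without regard to sparsity.

Our proofs borrow symmetrization by a second sample [20], the idea of a tracing attack [12], spectral sparsification [4, 5], and the counting method for linear circuits [17].

## 2 Preliminaries

### 2.1 Notation

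User $i\in[n]$ holds $v_i\in[B]\cup\{\perp\}$, where $2\le B\le n$, and $x\in\mathbb N^B$ is the histogram. We write $e_j$ for a unit vector, $\|\cdot\|_F$ for the Frobenius norm, and $\|t\|_q$ for the distance from $t$ to $q\mathbb Z$. Logarithms are binary, and $\tilde O,\tilde\Omega$ hide powers of $\log n$.

### 2.2 Differential Privacy

Each user applies a private-coin randomizer to her value and outputs a multiset of messages from a countable alphabet. The transcript $M$ is the union of these multisets. The protocol is $(\varepsilon,\delta)$-*shuffle-DP* if, for all datasets $v,v'$ that differ in one user and all events $\mathcal E$,
$$\Pr[M(v)\in\mathcal E]\le e^\varepsilon\Pr[M(v')\in\mathcal E]+\delta .$$

Our mechanisms use one randomizer for all users. They assume that $\varepsilon\in(0,1]$ is constant, $n^{-O(1)}\le\delta\le1/100$, and $n$ is sufficiently large. Our lower bounds allow a different randomizer for each user and assume only $(1,1/100)$-shuffle-DP.

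A protocol has *mean load* $m$ if on every dataset the expected total number of messages is at most $nm$. It has *peak load* $k\in\mathbb N$ if no user ever sends more than $k$ messages. We take $1\le m\le k$.

Put $\delta_0=\delta/20$ and $\sigma=\frac4\varepsilon\sqrt{2\ln(2/\delta_0)}$. We use post-processing, basic composition, and the Gaussian mechanism in the following form.

**Lemma 2.1** ([11, Theorem A.1]). *If the columns of $A$ have $\ell_2$-norm at most 1, and $z$ has independent centered Gaussian entries of variance at least $\sigma^2$, then $Ax+z$ is $(\varepsilon/2,\delta_0)$-DP.*

### 2.3 Counting Queries and the Matrix Mechanism

A workload is a matrix $W\in\{0,1\}^{Q\times B}$ with rows $W_a$. Estimates $\hat y$ have *error* $\alpha$ if $\frac1Q\mathbb E\|\hat y-Wx\|_2^2\le\alpha^2$ on every dataset. Define
$$\gamma(W)=\min\{\|R\|_F/\sqrt Q:\ W=RA,\ \text{the columns of $A$ have norm at most }1\}.$$
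The Gaussian matrix mechanism with an optimal strategy has error $\Theta(\sigma\gamma(W))$. Taking $A=W/\sqrt Q$ shows that $\gamma(W)\le\sqrt Q$. Projecting onto the row space of $R$ shows that $Q$ rows suffice for $A$.

An analyzer is *linear* if there are constants $b_a$ and real *coefficients* $f_a(y)$ such that
$$\hat y_a=b_a+\sum_{y\in M}f_a(y)\qquad\text{for all }a\in[Q].$$
It is *additive* if these equations hold modulo some real $q\ge n$. Every linear analyzer is additive.

### 2.4 Sparsification

**Lemma 2.2** ([5]). *Let $\Sigma=\sum_d\omega_d\,dd^\top$ be a finite sum over vectors $d\in\mathbb R^D$, with $\omega_d>0$. Some nonnegative reweighting $\Sigma'$ of at most $4D$ of its terms satisfies $\Sigma\preceq\Sigma'\preceq9\Sigma$.*

**Lemma 2.3** ([4, Theorem 1.5 and its proof]). *Let $G$ be a finite abelian group and let $\omega:G\to\mathbb R_{\ge0}$ satisfy $\omega(d)=\omega(-d)$. There is $\omega'\ge0$, supported on $O(\log|G|)$ elements of the support of $\omega$, such that for every character $\chi$,*
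$$\sum_d\omega(d)(1-\operatorname{Re}\chi(d))\le\sum_d\omega'(d)(1-\operatorname{Re}\chi(d))\le2\sum_d\omega(d)(1-\operatorname{Re}\chi(d)).$$

## 3 A Shuffle-DP Mechanism from a Sparse Factorization

### 3.1 Sparse Factorizations

A *factorization* of $W$ is a triple of real matrices $(F,T,A)$ such that the columns of $A$ have norm at most 1 and
$$TA=\begin{bmatrix}I_B\\0\end{bmatrix},\qquad F=\begin{bmatrix}W&*\end{bmatrix}.$$
Its *size* is the number of nonzero entries of $T$, and its *error* is $\|FT\|_F/\sqrt Q$. It is *bounded* if the dimensions of $T$ and the absolute values of the entries of $F$ and $T$ are $n^{O(1)}$. We delete zero rows and columns of $T$ and call its $D$ rows *cells*.

Since $W=(FT)A$, a factorization describes a matrix mechanism. Moreover,
$$T(Ax+z)=\begin{bmatrix}x\\0\end{bmatrix}+Tz .$$
So the data enter only through the histogram, and the noise enters only through $T$. After rescaling, the transformation of RM² is a special case. In general $T$ need not be triangular or even square.

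*Example 3.1.* Let $W=F=[1\ \ 1]$, and take
$$A=\frac15\begin{bmatrix}4&4\\3&-3\end{bmatrix},\qquad T=\begin{bmatrix}5/8&5/6\\5/8&-5/6\end{bmatrix}.$$
The second noise variable helps to hide each count but cancels in their total. The error is $5/4$, compared with $\sqrt2$ for $A=T=I$. △

One user can generate several noise variables together. A *grouping* partitions the columns of $T$ into groups. The *width* of a group is the number of cells in which it has a nonzero entry. The grouping has width $\kappa$ and *weight* $s$ if these numbers have maximum at most $\kappa$ and sum at most $s$.

**Lemma 3.1.** *A bounded factorization of size $s$ and error $\alpha$ yields a bounded factorization of size at most $4s$ and error $\sqrt2\alpha$ with at most three nonzero entries in each column of $T$.*

*Proof.* View the cells as linear forms in variables $u_t$, one per column. Suppose that $u_t$ occurs in cells $c_1,\dots,c_p$, where $p\le D$. Introduce copies $u_{t,1},\dots,u_{t,p}$, and replace $u_t$ by $u_{t,i}$ in cell $c_i$. Add new cells $u_{t,i}-u_{t,i-1}$ for $i\in[p]$, where $u_{t,0}=u_t$. Doing this for all $t$ defines a matrix $T_0$ with the required sparsity.

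Let $A_0$ assign row $t$ of $A$ to $u_t$ and to all its copies. Then $T_0A_0=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. Each difference $u_{t,i}-u_t$ is a sum of new cells, so some matrix $G=[I_D\ \ *]$ with polynomially bounded entries satisfies $GT_0=[T\ \ 0]$.

Let $\Lambda$ be diagonal, equal to $\sqrt2$ on the old variables and to $\sqrt{2D}$ on the copies. Take $(FG,\ T_0\Lambda,\ \Lambda^{-1}A_0)$. The squared column norms of the new strategy are at most $\frac12+\frac D{2D}=1$, and $FGT_0\Lambda=[\sqrt2FT\ \ 0]$. □

### 3.2 Summing over the Integers

To keep the analyzer linear, we use a variant of split-and-mix [16] without a modulus. Fix an integer $N\ge2$ and put $r=\lceil5\log N\rceil$. To *split* an integer $a$, draw $y_1,\dots,y_r$ independently and uniformly from $[N]$, and set $y_0=a-\sum_{t\ge1}y_t$.

**Lemma 3.2.** *Split at most $\ell$ integers from $[-U,U]$ independently, and pool the shares. Replacing these integers by equally many from $[-U,U]$ with the same sum changes the law of the pool by at most $14\ell U\sqrt r/N$ in total variation.*

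*Proof.* It suffices to bound by $7|\eta|\sqrt r/N$ the effect of replacing two arbitrary integers $(a,a')$ by $(a+\eta,a'-\eta)$. The lemma then follows from at most $\ell$ such moves with $|\eta|\le2U$.

Reveal $y_0$, $y_0'$ and the unordered pairs $\{y_t,y_t'\}$ for $t\ge1$. Then $y_0'$ is determined by the rest and by $a+a'$. Let $\mu$ be the law of $\sum_{t\ge1}y_t$ given the pairs. The distance in question is at most $\frac12\mathbb E\|\mu-\mu(\cdot+\eta)\|_1$.

Let $\hat u$ be the characteristic function of the uniform law on $[N]$. For $2\pi/N\le|\theta|\le\pi$ we have $|\hat u(\theta)|\le\pi/(N|\theta|)\le1/2$, and hence
$$\mathbb E|\hat\mu(\theta)|^2=\Big(\frac{1+|\hat u(\theta)|^2}2\Big)^r\le(5/8)^r\le N^{-3}.$$
For smaller $|\theta|$, use $|1-e^{\mathrm i\eta\theta}|\le|\eta\theta|$. Parseval's identity gives
$$\mathbb E\|\mu-\mu(\cdot+\eta)\|_2^2\le(8\pi^2+4)\eta^2/N^3 .$$
The difference has at most $2rN$ nonzero entries, so Cauchy–Schwarz completes the proof. □

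### 3.3 The Mechanism

Fix a bounded factorization with a grouping of width $\kappa$ and weight $s$. Create one *task* per group, whose cost is its width, and one task of cost 1 per cell. The total cost is at most $2s$.

Let $\lambda=\lceil4\ln(n/\delta_0)\rceil$ and $g=\lfloor n/(2\lambda)\rfloor$. Distribute the tasks among $g$ *bundles* by always adding to the cheapest bundle. Each bundle then costs at most $\kappa+2s/g$.

Let $b_0=\lceil\frac4\varepsilon\ln(2/\delta_0)\rceil$. Let $\mathcal G$ be the law on $\{0,\dots,2b_0\}$ with masses proportional to $e^{-\varepsilon|b-b_0|/4}$. The integers $K,P,U,N$ are fixed in the proof below. To *deposit* an integer in cell $c$, a user clips it to $[-U,U]$, splits it, and sends $(c,y)$ for each share $y$.

> **Algorithm 1: Local randomizer** (input $v$)
> 1. If $v\ne\perp$, send the real message $v$.
> 2. Choose a bundle uniformly at random.
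> 3. For each group $\Gamma$ in the bundle, draw $z_\Gamma\sim\mathcal N(0,\frac{\sigma^2}\lambda I)$. Deposit $\lfloor P(T_\Gamma z_\Gamma)_c\rfloor$ in each cell $c$ that $\Gamma$ touches, where $T_\Gamma$ consists of the columns in $\Gamma$.
> 4. For each cell $c$ in the bundle, draw $\zeta$ uniformly from $\{-K,\dots,K\}$. If $c\le B$, draw $b\sim\mathcal G$ and send $b$ copies of the message $c$; otherwise set $b=0$. Deposit $\zeta-Pb$ in $c$.

> **Algorithm 2: Analyzer**
>
> Let $t_c$ be the number of messages $c$, plus $1/P$ times the sum of $y$ over all messages $(c,y)$. Output $Ft$.

**Theorem 3.3.** *Suppose that a bounded factorization has error $\alpha$ and a grouping of width $\kappa$ and weight $s$. Algorithms 1 and 2 are $(\varepsilon,\delta)$-shuffle-DP and have error $2\sigma\alpha+1/n$. The analyzer is linear with polynomially bounded coefficients. Each user sends at most one real message, and*
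$$m=1+O\Big(\frac{s\log^2n}n\Big),\qquad k=O\Big(\kappa\log n+\frac{s\log^2n}n\Big).$$

*Proof.* We may take $s\le n^{O(1)}$. A cell receives at most $\ell=2ns$ deposits. Choose $K,P,U,N$ in this order, each a sufficiently large polynomial in $n$, so that:

1. $D\ell/(2K+1)\le\delta_0$;
2. $D\ell(K+1)\max_{a,c}|F_{ac}|/P\le1/(2n)$;
3. clipping occurs with probability at most $\delta_0$, and moves each answer by at most $1/(2n)$ in root mean square;
4. $14D\ell U\sqrt r/N\le\delta_0$.

Condition 3 can be met for all bundle choices, because each deposit is polynomially bounded or is a rounded Gaussian of polynomial variance.

*Loads.* Each unit of cost causes at most $r+1+2b_0=O(\log n)$ messages. A bundle costs at most $2s/g$ on average and at most $\kappa+2s/g$ always.

*Error.* Let $z$, $b$ and $\zeta$ now denote the vectors of totals of all users' draws. The dummy messages cancel in $t$. By conditions 2 and 3, $Ft$ is within $1/n$ of $Wx+FTz$ in root mean square. Given the bundle choices, the entries of $z$ are independent and centered. Each has expected variance $(n/g)\sigma^2/\lambda\le4\sigma^2$, which gives the error bound.

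*Privacy.* By a Chernoff bound, every bundle is chosen at least $\lambda$ times, except with probability $ge^{-\lambda/4}\le\delta_0$. Fix such choices, which do not depend on the data.

Let $Y$ be the vector of total unclipped deposits. By conditions 3 and 4 and Lemma 3.2, the transcript can be simulated from $(x+b,Y)$ within total variation $2\delta_0$.

In each cell, the sum of the floors differs from $\lfloor P(Tz)_c\rfloor$ by at most $\ell$, and an independent uniform variable on $\{-K,\dots,K\}$ is added. By condition 1, at a further cost of $\delta_0$ we may therefore replace $Y$ by
$$\lfloor PTz\rfloor+\zeta-P\begin{bmatrix}b\\0\end{bmatrix}=\lfloor PT(Ax+z)\rfloor+\zeta-P\begin{bmatrix}x+b\\0\end{bmatrix}.$$
The simulated transcript is now a randomized function of $x+b$ and $Ax+z$.

The vector $Ax+z$ is $(\varepsilon/2,\delta_0)$-DP by Lemma 2.1. So is $x+b$. Indeed, at most two counts change, each by one, and a unit shift changes the masses of $\mathcal G$ by a factor of at most $e^{\varepsilon/4}$, apart from an endpoint of mass at most $\delta_0/2$. The total additive privacy parameter is at most $\delta_0+2\delta_0+3(1+e^\varepsilon)\delta_0\le\delta$. □

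Lemma 3.1, with each column as its own group, gives the following.

**Corollary 3.4.** *A bounded factorization of size $s$ and error $\alpha$ yields a linear protocol with at most one real message per user, error $3\sigma\alpha+1/n$, mean load $1+O(s\log^2n/n)$ and peak load $O(\log n+s\log^2n/n)$.*

## 4 A Sparse Factorization from a Linear Protocol

A general protocol has no short description, since its alphabet may be infinite and its messages arbitrarily correlated. We restrict attention to the messages that occur in two independent runs, and show that enough of the privacy guarantee survives.

### 4.1 Running the Protocol Twice

Draw $x$ uniformly from $\{0,1\}^B$. User $j\le B$ holds $j$ if $x_j=1$, and all other users hold $\perp$. Run the protocol, and view $M$ as a vector of message counts. The *record* $u_i$ of user $i$ consists of her contribution to $x$ followed by her contribution to $M$.

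Repeat this independently to obtain $x'$, $M'$ and $u_i'$. Let $S$ be the set of messages that occur in at least one run, and put
$$d_i=u_i-u_i',\qquad\Delta=\sum_id_i=(x-x',\ M-M').$$
These vectors lie in $\mathbb Z^{[B]\sqcup S}$. We have $\|d_i\|_1\le2k+1$ and $\mathbb E|S|\le2nm$. For $j\in[B]$, let $\Delta^{(j)}=\Delta+(1-2x_j)e_j$. This is $\Delta$ computed from the same transcripts but with $x_j$ flipped.

**Lemma 4.1.** *(a) Given $S$, the law of $(d_1,\dots,d_n)$ is invariant under changing the signs of any of the $d_i$.*

*(b) For every $j\in[B]$ and every set $\mathcal E$,*
$$\Pr[(S,\Delta^{(j)})\in\mathcal E]\le e\cdot\Pr[(S,\Delta)\in\mathcal E]+1/100 .$$

*Proof.* (a) Exchanging $u_i$ and $u_i'$ preserves the joint law of the records and does not change $S$.

(b) Let $\tilde x$ be $x$ with bit $j$ flipped, which is again uniform. Given $\tilde x$, the transcript $M$ comes from a neighbor of the dataset $\tilde x$. So the privacy inequality holds between $(\tilde x,M)$ and $(x,M)$. Append the independent pair $(x',M')$ and apply the same function to both sides. □

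### 4.2 Extracting the Factorization

**Theorem 4.2.** *Let $B\le n$, and let $W$ be any workload. Suppose that a $(1,1/100)$-shuffle-DP protocol with a linear analyzer has error $\alpha$, mean load $m$ and peak load $k$. Then $W$ has a factorization of size $O(nmk\log B)$ and error $O(\alpha\sqrt{\log B})$. It is bounded if $k$ and the analyzer's coefficients are polynomially bounded.*

*Proof.* By Lemma 4.1(a), the cross terms vanish in
$$\Sigma_S:=\mathbb E[\Delta\Delta^\top\mid S]=\mathbb E\Big[\sum_id_id_i^\top\ \Big|\ S\Big].$$
So $\Sigma_S$ is a finite nonnegative combination of matrices $dd^\top$ with $\|d\|_1\le2k+1$.

*Accuracy.* Let $h_a=(W_a,-f_a)$, restricted to the coordinates in use. Up to sign, $\langle h_a,\Delta\rangle$ is the difference between the errors of the two runs on query $a$. These errors are independent and identically distributed, so
$$\frac1Q\sum_a\mathbb E[h_a^\top\Sigma_Sh_a]\le2\alpha^2.\tag{1}$$

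*Privacy.* Say that $S$ *protects* $j\in[B]$ if $h_j^2\le64\,h^\top\Sigma_Sh$ for all real vectors $h$. If it does not, choose $h=h(S)$ with $h_j=1$ and $h^\top\Sigma_Sh<1/64$.

Consider the event that $S$ does not protect $j$ and $|\langle h,\Delta\rangle|\ge1/2$. By Markov's inequality it has probability at most $1/16$. By Lemma 4.1(b), the same event with $\Delta^{(j)}$ has probability at most $e/16+1/100$. The two inner products differ by exactly 1, so one of these events occurs whenever $S$ does not protect $j$. Hence
$$\Pr[S\text{ does not protect }j]\le(1+e)/16+1/100<1/4.\tag{2}$$

*Combining runs.* Take $p=\lceil\log B\rceil+1$ independent copies $S_1,\dots,S_p$. By (1), (2) and Markov's inequality, the following fail with probabilities at most $1/8$, $1/4$ and $1/4$ respectively:

- every $j$ is protected by some $S_l$;
- $\sum_l|S_l|\le8pnm$;
- $\frac1Q\sum_{l,a}h_a^\top\Sigma_{S_l}h_a\le8p\alpha^2$.

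Fix an outcome where all three hold. Use the disjoint union $[B]\sqcup S_1\sqcup\dots\sqcup S_p$ as the set of cells, so that $D\le9pnm$. Let $\Sigma=\sum_l\Sigma_{S_l}$, with each term padded by zeros.

Lemma 2.2 gives $\Sigma'=\sum_d\omega'_d\,dd^\top$ with at most $4D$ terms. Let $T$ have the columns $8\sqrt{\omega'_d}\,d$. Its size is at most $4D(2k+1)$, and
$$64\Sigma\preceq TT^\top\preceq576\Sigma .$$

For each $j\in[B]$ and all $h$, we have $|h_j|\le\|T^\top h\|_2$. So $T^\top h\mapsto h_j$ is a well-defined linear functional of norm at most 1. A vector $a_j$ representing it satisfies $\|a_j\|_2\le1$ and $Ta_j=e_j$. Let $A$ have the columns $a_j$, and let $F$ have the rows $(W_a,-f_a|_{S_1},\dots,-f_a|_{S_p})$.

This is a factorization, and $\|FT\|_F^2/Q\le576\cdot8p\alpha^2$. Finally, $T_{ct}^2\le576\,\Sigma_{cc}\le576\,pnk^2$, which gives boundedness. □

Combining this with Corollary 3.4 puts every linear protocol into the form of RM², at the price of a larger population.

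**Corollary 4.3.** *In Theorem 4.2, let $k$ and the coefficients be polynomially bounded. For every $n'$ with $nmk\log^4n\le n'\le n^{O(1)}$, the workload has an $(\varepsilon,\delta)$-shuffle-DP linear protocol for $n'$ users with at most one real message each, mean load $1+o(1)$, peak load $O(\log n)$, and error $O(\alpha\log n)+1/n'$.*

## 5 Applications

### 5.1 Strategies with Small Circuits

A *linear circuit* is a DAG with $B$ input nodes in which every other node computes a real linear combination of its predecessors. Let $E$ be its weight matrix, with the inputs listed first. The vector of node values is then $(I-E)^{-1}\left[\begin{smallmatrix}x\\0\end{smallmatrix}\right]$. The circuit computes $A$ if the entries of $Ax$ appear at distinct *output* nodes.

**Lemma 5.1.** *Let $W=RA$, where the columns of $A$ have norm at most 1, and let a circuit with $V$ nodes compute $A$. Then $W$ has a factorization of error $\sqrt2\|R\|_F/\sqrt Q$ in which $T$ has the same nonzero pattern as $I-E$. It is bounded if $V$ and the entries of $R$, $E$ and $(I-E)^{-1}$ are polynomially bounded.*

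*Proof.* Let $\Pi$ select the output nodes, and let $H$ be the largest absolute entry of $(I-E)^{-1}$. Let $\Lambda$ be diagonal, equal to $\sqrt2$ on the outputs and to $H\sqrt{2V}$ elsewhere. Take
$$F=R\Pi(I-E)^{-1},\qquad T=(I-E)\Lambda,\qquad A'=T^{-1}\begin{bmatrix}I\\0\end{bmatrix}.$$
The first $B$ columns of $F$ are $RA=W$. The squared column norms of $A'$ are at most $\frac12+\frac12$, and $FT=\sqrt2R\Pi$. □

The Haar strategy for range queries [21] and the Fourier strategy for binary marginals [3] have such circuits with $O(B\log B)$ edges. Despite their negative entries, both can therefore be run with mean load $1+\tilde O(B/n)$ and polylogarithmic peak load.

### 5.2 Arbitrary Workloads

**Theorem 5.2.** *Let $1\le\kappa\le Q\le B\le n$ be integers. Every workload has an $(\varepsilon,\delta)$-shuffle-DP linear protocol with at most one real message per user, error $3\sigma\gamma(W)+1/n$, and*
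$$m=1+O\Big(\frac{BQ\log^2n}{\kappa n}\Big),\qquad k=O\Big(\kappa\log n+\frac{BQ\log^2n}{\kappa n}\Big).$$

*Proof.* Take an optimal $W=RA$ in which $A$ has $Q$ rows. The entries of $R$ are at most $Q$ in absolute value.

Build a circuit with $\lceil Q/\kappa\rceil$ layers of $B$ nodes. The first layer holds the inputs, and each later layer copies the previous one. Divide the outputs into blocks of at most $\kappa$, and compute the $l$-th block from layer $l$. Paths between nodes are unique, so all entries of $(I-E)^{-1}$ are at most 1 in absolute value. Apply Lemma 5.1.

Divide each layer into $\lceil B/\kappa\rceil$ groups of at most $\kappa$ nodes, and make each output its own group. A group in a layer touches its own cells, the cells of its copies in the next layer, and one block of outputs. The width is thus at most $3\kappa$, and the weight is at most
$$3\kappa\lceil Q/\kappa\rceil\lceil B/\kappa\rceil+Q\le13BQ/\kappa .$$
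Now apply Theorem 3.3. □

### 5.3 A Matching Lower Bound

The next theorem allows modular analyzers and places no bound on their coefficients.

**Theorem 5.3.** *There is an absolute constant $c>0$ such that the following holds for all $Q\le B\le n$ and all but a $2^{-BQ/100}$ fraction of the workloads $W\in\{0,1\}^{Q\times B}$. Every $(1,1/100)$-shuffle-DP protocol for $W$ with an additive analyzer and error at most $c\sqrt B$ satisfies*
$$mk\ \ge\ \frac{c\,BQ}{n\log^2n}.$$

We associate with the protocol a set of queries that it could answer well. Accuracy puts many rows of $W$ into this set, privacy makes the set small, and sparsification gives it a short description. A random $W$ admits no such set.

Since $mk\ge k\ge1$, the theorem is trivial if $k\ge Q$, or if $B$ is below a fixed constant and $c$ is small enough. So assume that $k<Q$ and that $B$ is large. Let $\alpha\le c\sqrt B$ be the error.

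**Normalization.** Replace the modulus $q$ by $q/\lfloor q/n\rfloor\in[n,2n)$, which preserves the congruences. Multiply $q$, $b_a$ and $f_a$ by $\lceil q\rceil/q\le1+1/n$. This at most doubles the error modulo $q$, and it moves the target $W_ax\in[0,n]$ by at most 1. Then round each $f_a(y)$ to a multiple of $1/(nk)$, which moves each sum by at most 1.

Now $q\in[n,2n]$ is an integer. In the experiment of Section 4.1, the numbers
$$\beta_a^2=\mathbb E\Big\|b_a+\sum_{y\in M}f_a(y)-W_ax\Big\|_q^2$$
have average at most $\beta^2$, where $\beta=2\alpha+2$. For small $c$ and large $B$, we have $\beta^2\le10^{-9}B$.

Define
$$\psi(t)=\frac{q^2}{2\pi^2}\Big(1-\cos\frac{2\pi t}q\Big),\qquad L_S(h)=\mathbb E\Big[\sum_i\psi(\langle h,d_i\rangle)\ \Big|\ S\Big].$$
We have $\frac13\|t\|_q^2\le\psi(t)\le\|t\|_q^2$. Averaging $\cos(\sum_i\pm t_i)$ over all signs gives $\prod_i\cos t_i$, and $1-\prod_i\cos t_i\le\sum_i(1-\cos t_i)$. So Lemma 4.1(a) implies, for every $h$ that depends only on $S$,
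$$\mathbb E\big[\|\langle h,\Delta\rangle\|_q^2\mid S\big]\le3L_S(h).\tag{3}$$

Put $\rho=10^{-6}B$. Let $\mathcal K_S$ be the set of $w\in\{0,1\}^B$ that extend to some $h_w\in\mathbb R^{[B]\sqcup S}$ with $L_S(h_w)\le\rho$. As before, let $h_a=(W_a,-f_a)$.

**Lemma 5.4.** *With probability at least $3/4$, at least $Q/2$ queries $a$ satisfy $L_S(h_a)\le192\beta^2$.*

*Proof.* At least $3Q/4$ queries have $\beta_a\le2\beta$. Fix one, and let $\chi_i=|\mathbb E\,e^{2\pi\mathrm i\langle h_a,u_i\rangle/q}|$. The users are independent, so
$$\prod_i\chi_i\ge1-2\pi^2\beta_a^2/q^2\ge1/2 .$$
The records $u_i$ and $u_i'$ are independent copies. Using $-\ln(1-t)\le2t$ on $[0,1/2]$, we get
$$\mathbb E L_S(h_a)=\frac{q^2}{2\pi^2}\sum_i(1-\chi_i^2)\le-\frac{q^2}{\pi^2}\ln\prod_i\chi_i\le4\beta_a^2\le16\beta^2 .$$
With probability at least $3/4$, the average of $L_S(h_a)$ over these queries is at most $64\beta^2$. In that case at least two thirds of them satisfy the claimed bound. □

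**Lemma 5.5.** $\Pr\big[|\mathcal K_S|>2^{0.95B}\big]\le1/20$.

*Proof.* Call $S$ *leaky* if $|\mathcal K_S|>2^{0.95B}$. For a leaky $S$, draw $w$ uniformly from $\mathcal K_S$, and set
$$\xi_j(w)=w_j-\mathbb E_w[w_j\mid w_1,\dots,w_{j-1}],\qquad\nu_j=\mathbb E_w\,\xi_j^2=\mathbb E_w[\xi_jw_j]\le1/4 .$$
The functions $\xi_j$ are orthogonal and bounded by 1.

The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$. By Jensen's inequality, the entropy of $w_j$ given the earlier bits is at most $2\sqrt{\nu_j}$. The total entropy exceeds $0.95B$, so at least $0.9B$ indices have $\nu_j\ge1/16$.

Let $\varphi$ be the $q$-periodic triangle wave with $\varphi(t)=t$ for $|t|\le q/4$. It is 1-Lipschitz and satisfies $|\varphi(t)|\le\|t\|_q$. Fix the extensions $h_w$ as functions of $S$, and define the test statistics
$$Z_j(\Delta)=\mathbb E_w\big[\xi_j(w)\,\varphi(\langle h_w,\Delta\rangle)\big].$$
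Bessel's inequality and (3) give $\mathbb E[\sum_jZ_j(\Delta)^2\mid S]\le\rho$. For an independent uniform $J\in[B]$, Markov's inequality and Lemma 4.1(b) then give
$$\Pr[S\text{ leaky},\ |Z_J(\Delta)|\ge1/64]\le4096\rho/B<0.005,\tag{4}$$
$$\Pr[S\text{ leaky},\ |Z_J(\Delta^{(J)})|\ge1/64]\le0.005e+0.01<0.024.\tag{5}$$

Let $\theta$ be the fraction of $w\in\mathcal K_S$ with $\|\langle h_w,\Delta\rangle\|_q>q/8$. By (3), $\mathbb E[\theta\mid S]\le192\rho/q^2\le192\cdot10^{-6}$. Hence
$$\Pr[S\text{ leaky},\ \theta>1/64]<0.013.\tag{6}$$

Passing from $\Delta$ to $\Delta^{(j)}$ adds $(1-2x_j)w_j$ to $\langle h_w,\Delta\rangle$. Outside the exceptional fraction $\theta$, the value of $\varphi$ changes by exactly this amount, since $q\ge8$. On the exceptional fraction, the change differs from this amount by at most 2. Therefore
$$|Z_j(\Delta^{(j)})-Z_j(\Delta)|\ge\nu_j-2\theta .$$
If $S$ is leaky and $\nu_J\ge1/16$, one of the events in (4)–(6) must thus occur. It follows that $0.9\Pr[S\text{ leaky}]\le0.042$. □

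*Proof of Theorem 5.3.* By Lemmas 5.4 and 5.5 and Markov's inequality, some $S$ satisfies all of the following:

- $|S|\le8nm$;
- $|\mathcal K_S|\le2^{0.95B}$;
- $L_S(h_a)\le192\beta^2$ for at least $Q/2$ queries.

Fix it, and let $D=B+|S|\le9nm$.

Call $h$ a *grid vector* if its entries are multiples of $1/(nk)$. Every $h_a$ is a grid vector. The maps $d\mapsto e^{2\pi\mathrm i\langle h,d\rangle/q}$ for grid vectors $h$ are exactly the characters of $G=\mathbb Z_{qnk}^D$. Write
$$L_S(h)=\sum_d\omega(d)\,\psi(\langle h,d\rangle),\qquad\omega(d)=\sum_i\Pr[d_i=d\mid S].$$
These weights are symmetric and sum to $n$.

Lemma 2.3 gives weights $\omega'$ on $\tau=O(nm\log n)$ vectors, each with $\|d\|_1\le2k+1$. Discard $d=0$. Averaging the lemma's upper bound over all characters shows that the remaining weights sum to at most $2n$. Round each of them up to a multiple of $1/(\tau q^2)$. The resulting function $L'$ satisfies
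$$L_S(h)\le L'(h)\le2L_S(h)+1\qquad\text{for all grid vectors }h.$$

Let $\mathcal K'$ be the set of $w\in\{0,1\}^B$ that extend to a grid vector $h$ with $L'(h)\le\rho$. Then $\mathcal K'\subseteq\mathcal K_S$. Since $384\beta^2+1\le\rho$, the set $\mathcal K'$ contains at least $Q/2$ rows of $W$.

Number the elements of $S$ arbitrarily. The set $\mathcal K'$ is determined by $q,k,D,\tau$ and the $\tau$ weighted vectors. Since $m\le k\le n$, each vector and its weight take $O(k\log n)$ bits. So $\mathcal K'$ has a description of $O(nmk\log^2n)$ bits, in a format that does not depend on $W$ or on the protocol. If the theorem's inequality fails and $c$ is small enough, this is at most $BQ/100$ bits.

There are at most $2^{BQ/100+1}$ such descriptions. A fixed set of size at most $2^{0.95B}$ contains at least $Q/2$ rows of a uniformly random $W$ with probability at most $2^{Q-BQ/40}$. For $B\ge400$, the union bound is at most $2^{-BQ/100}$. □

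*Remark.* The proofs of Theorems 4.2 and 5.3 use error and mean load only on average over the random dataset of Section 4.1. They therefore extend to public coins, provided that privacy holds for every value of the coins: fix the coins by Markov's inequality, losing constant factors.

**Corollary 5.6.** *Let $Q\le B\le n/\log^3n$, $2\le m\le k$ and $k\ge C\log n$, for a sufficiently large constant $C$.*

1. *If $mk\ge C(BQ/n)\log^3n$, every workload has a linear protocol with loads $m,k$ and error $3\sigma\gamma(W)+1/n=O(\sqrt{Q\log n})$.*
2. *If $mk<cBQ/(n\log^2n)$, all but a $2^{-BQ/100}$ fraction of the workloads have no additive protocol with loads $m,k$ and error $c\sqrt B$.*

*Proof.* Part 2 is Theorem 5.3. For part 1, apply Theorem 5.2 with $\kappa=\min\{Q,\lfloor k/(C'\log n)\rfloor\}$, where $C'$ makes the term $O(\kappa\log n)$ at most $k/2$. The term $O(BQ\log^2n/(\kappa n))$ is $O(1/\log n)$ if $\kappa=Q$, and $O(m/C)$ otherwise. In both cases it is at most $m/2$. □

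## 6 Conclusions

The circuit-like cost of RM² is inherent for linear protocols on small domains, once the DAG is relaxed to a sparse real linear system. A protocol can keep its mean load low despite this cost only by raising its peak load. Our results are asymptotic, and we have not optimized constants or evaluated them experimentally. Three questions remain.

1. Does Theorem 5.3 hold for arbitrary analyzers, or can nonlinear decoding beat the trade-off?
2. For a workload whose sparsest factorization has size $s\gg n$, our results place the optimal peak load of a linear protocol between roughly $\sqrt{s/n}$ and $s/n$. Which property of the workload decides its value?
3. Can every sparse factorization be replaced by an acyclic one of similar size and error? If so, ordinary linear circuits would characterize the cost.

## References

[1] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. arXiv:2404.10201, 2024.

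[2] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.

[3] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, K. Talwar. Privacy, accuracy, and consistency too: A holistic solution to contingency table release. PODS 2007.

[4] A. Basu, P. K. Kothari, R. Meka, S. Tudose. Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261, 2026.

[5] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM Review 56(2), 2014.

[6] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.

[7] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive 2025/1442.

[8] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.

[9] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.

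[10] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[11] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science 9(3–4), 2014.

[12] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[13] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.

[14] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. EUROCRYPT 2021.

[15] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh, A. Sinha. Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message. ICML 2021.

[16] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

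[17] S. Jukna, I. Sergeev. Complexity of linear Boolean operators. Foundations and Trends in Theoretical Computer Science 9(1), 2013.

[18] C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism: Optimizing linear counting queries under differential privacy. The VLDB Journal 24(6), 2015.

[19] Q. Luo, J. Yu, W. Dong, Q. Xu, C. Yang, K. Yi. RM²: Answer counting queries efficiently under shuffle differential privacy. Proc. ACM Manag. Data 3(3), Article 210, 2025.

[20] V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications 16(2), 1971.

[21] X. Xiao, G. Wang, J. Gehrke. Differential privacy via wavelet transforms. IEEE TKDE 23(8), 2011.
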